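# Conditional Hardness up to the Kesten–Stigum Bound for Clustering Gaussian-Weighted Directed Graphs with Any Regular Meta-Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational limits of clustering dense directed graphs whose $k$ equally likely clusters differ only in the direction of flow between them. The flow follows a meta-graph, assumed regular: every cluster has zero net outflow. Hermitian spectral clustering beats random guessing when a signal-to-noise ratio $\lambda$ exceeds the Kesten–Stigum bound $\lambda=1$.

For Gaussian edge weights, every regular meta-graph and every $\lambda<1$, we give a label-preserving polynomial-time reduction from clustering a structured Gaussian mixture with linearly many samples. The mixture depends on neither the meta-graph nor $\lambda$, and low-degree tests fail on it below $D^{3/2}$ samples in dimension $D$. If it needs superlinearly many samples in polynomial time, then $\lambda=1$ is the exact computational threshold for all these meta-graphs. For unweighted graphs of fixed density, the same assumption gives hardness up to an explicit constant, which is $\lambda^2<0.807$ at density $1/2$. For long cycles, maximum likelihood succeeds far below these bounds.

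The main tool is unconditional. Up to vanishing total variation, a Gaussian skew-symmetric matrix is the sum of linearly many random spikes of strength below one and an independent matrix that is easy to sample.

**Keywords:** directed graphs, stochastic block models, Kesten–Stigum bound, average-case reductions, random matrices, total positivity.

## 1. Introduction

In many directed networks, clusters are visible only through the direction of their edges. Cucuringu et al. (2020) model this with the directed stochastic block model (DSBM), in which a *meta-graph* prescribes the flow between clusters, and they cluster using the Hermitian matrix $i(A-A^T)$. Cucuringu, Dong and Zhang (2024) derive a Hermitian matrix from the maximum likelihood estimator (MLE) for two clusters, and relax the MLE to spectral and semidefinite programs. They leave general meta-graphs open. This raises a basic question: can any efficient method match the MLE, or even succeed where the Hermitian eigenvectors fail?

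Statistical physics predicts that efficient recovery stops at the Kesten–Stigum (KS) bound, although exhaustive search may go further (Decelle et al., 2011). Two approaches to such predictions are relevant here.

One line of work bounds the power of low-degree polynomials (Hopkins and Steurer, 2017; Sohn and Wein, 2025). Ding et al. (2025) and Li (2026) derive consequences for general algorithms from low-degree conjectures. These results locate the sharp constant, but they assume that the low-degree prediction for the block model is itself correct up to that constant.

Another line uses average-case reductions (Brennan and Bresler, 2020; Bresler and Harbuzova, 2025), which typically preserve thresholds only up to growing factors. Liu et al. (2021) ask whether KS barriers can be deduced from the hardness of a single problem. Ding et al. (2025) consider reductions unlikely to succeed, because the threshold is a sharp constant. The closest idea to ours is the spectral planting of Bandeira et al. (2020), who hide a subspace among the top eigenvectors of a Gaussian matrix. That proves hardness of certification, but its output is not the additive signal-plus-noise model.

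We know of no earlier reduction that reaches the KS bound for an arbitrary prescribed meta-graph. Our contributions are the following.

1. **Computational threshold.** Assume that a certain $k$-component Gaussian mixture cannot be clustered efficiently from linearly many samples. Then the KS bound is the exact threshold for every regular meta-graph on $k$ clusters with Gaussian weights. For unweighted graphs of fixed density, it is the threshold up to a constant independent of $k$ and of the meta-graph (Theorem 1).

2. **A decomposition of Gaussian noise.** The reduction (Theorem 3) is unconditional. It plants a spike along *every* direction of the data, since it does not know which direction carries the labels. Theorem 2 shows that the unwanted spikes can be absorbed into the noise whenever their strength is below one. This is a finite-dimensional, total variation counterpart of the failure of Cramér's theorem in free probability (Bercovici and Voiculescu, 1995).

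3. **A hard phase in the cyclic model.** We bound the error of the MLE for any meta-graph (Proposition 4). On the $k$-cycle it succeeds once $\lambda^2$ is of order $(\log k)/k$. Under our assumption, no efficient relaxation matches it for large $k$ (Corollary 5).

Section 2 defines the models and assumptions, and Section 3 states the results. Section 4 proves the decomposition, and Section 5 analyses the reduction. Section 6 discusses limitations. Classical tools and the remaining proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

We write $i$ for the imaginary unit, $\|\cdot\|$ for the spectral norm, and $d_{\rm TV}$ for total variation distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. Algorithms are randomized and use real arithmetic.

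Let $\mathfrak{so}(n)$ be the space of real skew-symmetric $n\times n$ matrices, with the bilinear form $\langle P,Q\rangle=\sum_{u<v}P_{uv}Q_{uv}$. Under the law $\gamma_n$, the entries above the diagonal are independent standard Gaussians.

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $J(a)=a_1J\oplus\dots\oplus a_\ell J\oplus 0$. Every $P\in\mathfrak{so}(2\ell+1)$ is orthogonally conjugate to a unique $J(a)$ with $a_1\ge\dots\ge a_\ell\ge0$. We call $a$ the *spectrum* of $P$. The eigenvalues of $iP$ are $0$ and $\pm a_j$. Put
$$\mathcal W_\ell=\{a_1>\dots>a_\ell>0\},\qquad V(a)=\prod_j a_j\prod_{j<l}(a_j^2-a_l^2)=\det\big[a_l^{2(\ell-j)+1}\big].$$

### 2.2 Directed stochastic block models

Fix $k\ge3$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform in $[k]$. A *meta-graph* is a fixed matrix $M\in\mathfrak{so}(k)$, known to the algorithm. It is *regular* if its rows sum to zero. Its signal-to-noise ratio is
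$$\lambda=\|M\|/k .$$
We consider two observation models.

- **Weighted model.** We observe the net flows $Y_{uv}=M_{\sigma_u\sigma_v}/\sqrt n+W_{uv}$, where $W\sim\gamma_n$.
- **Unweighted model.** Fix $p\in(0,1]$. Independently, each pair is joined with probability $p$. An edge points from $u$ to $v$ with probability $F_{\sigma_u\sigma_v}$, where $F_{ab}=\frac12+\frac{M_{ab}}{2\sqrt{pn}}$. We write $A$ for the adjacency matrix.

The second model is the DSBM of Cucuringu et al. (2020) with $p=q$ and random labels, at the scale of its phase transition. In both models the KS bound is $\lambda=1$. Without regularity there is no transition, because the net outflow of a vertex already correlates with its label.

### 2.3 Problem formulation

The *agreement* of an estimate $\hat\sigma$ is the fraction of correctly labelled vertices, maximized over permutations of $[k]$. An algorithm achieves *weak recovery* if, for some $c>0$ and all large $n$, its agreement is at least $1/k+c$ with probability at least $c$.

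Let $e_1,\dots,e_k\in\mathbb R^{k-1}$ form a regular simplex with $\langle e_a,e_b\rangle=k\mathbb 1(a=b)-1$. A uniformly chosen $e_a$ has mean zero and identity covariance. Given a hidden linear isometry $U:\mathbb R^{k-1}\to\mathbb R^d$, consider the samples
$$z_u=U\tilde x_u+(I-UU^T)g_u,\qquad \tilde x_u=\sqrt{1-n^{-2}}\,e_{\sigma_u}+n^{-1}\xi_u,\qquad u\in[n],\tag{1}$$
where $g_u,\xi_u$ are independent standard Gaussian vectors. This is a mixture of $k$ Gaussians with a common unknown covariance. Its first two moments are those of $N(0,I)$.

- In the **plain mixture**, $d=D$ and $U$ is uniformly random.
- In the **aligned mixture**, $d=(k-1)D$ and $U=I_{k-1}\otimes s$, with $s$ a uniform unit vector in $\mathbb R^D$. We view $z_u$ as a $(k-1)\times D$ matrix $Z_u$, so that $Z_us=\tilde x_u$.

Our main assumption is:

> **(A-1)** For every constant $C$, no polynomial-time algorithm achieves weak recovery in the aligned mixture with $D=\lfloor n/C\rfloor$.

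We write **(A-2)** for the same statement about the plain mixture. It is used only in Corollary 6.

Both mixtures are instances of non-Gaussian component analysis (Diakonikolas et al., 2017). For two components they coincide. In that case Davis et al. (2021) conjecture that efficient algorithms need about $D^2$ samples, and there are sum-of-squares lower bounds below $D^{3/2}$ (Ghosh et al., 2020). The term $n^{-1}\xi_u$ puts the problem outside the range of the known lattice algorithms, which need exponentially small noise (Zadik et al., 2022).

For $k\ge3$, the aligned mixture is a variant formulated here. Appendix E supports (A-1) with a low-degree bound for all $n=o(D^{3/2})$. The assumption therefore lies a polynomial factor inside the predicted hard regime.

## 3. Main results

### 3.1 The computational threshold

Define $z_p\ge0$ by $2\Phi(-z_p)=p$, and let
$$\rho(p)=4\varphi(z_p)^2/p .$$
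For example, $\rho(1)=2/\pi$ and $\rho(1/2)>0.807$.

**Theorem 1 (Computational threshold)** *Let $M$ be any regular meta-graph on $k$ clusters.*

*(a) If $\lambda>1$, rounding the top eigenvector of $iY$, or of $i(A-A^T)$, achieves weak recovery in the respective model.*

*(b) If $\lambda<1$ and (A-1) holds, no polynomial-time algorithm achieves weak recovery in the weighted model.*

*(c) If $\lambda^2<\rho(p)$ and (A-1) holds, no polynomial-time algorithm achieves weak recovery in the unweighted model.*

Part (a) is the standard outlier transition (Baik et al., 2005; Péché, 2006). Parts (b) and (c) are new.

### 3.2 A decomposition of Gaussian noise

Given strengths $\lambda_1,\dots,\lambda_N>0$ and independent standard Gaussian vectors $a_j,b_j\in\mathbb R^n$, put
$$B=\sum_{j=1}^N\frac{\lambda_j}{\sqrt n}\,(a_jb_j^T-b_ja_j^T).\tag{2}$$
We want a matrix $R$, independent of $B$, for which $R+B$ is Gaussian. We obtain it by deleting the outliers of a larger matrix that has spikes of the *reciprocal* strengths.

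> **Algorithm 1: Complementary noise**
>
> **Input:** $n=2\ell+1$ and $t_j=\sqrt n/\lambda_j$ for $j\le N$.
>
> 1. Let $T=t_1J\oplus\dots\oplus t_NJ\oplus0_n$, and sample $\Gamma$ with $\Gamma-T\sim\gamma_{n+2N}$.
> 2. Write the spectrum of $\Gamma$ as $x=(m,w)$, where $m$ contains the $N$ largest values.
> 3. Return $R=OJ(w)O^T$, with $O$ an independent Haar orthogonal matrix.
>
> For even $n$, run these steps in dimension $n+1$ with the same $t_j$, and delete the last row and column.

**Theorem 2 (Decomposition)** *For every $\lambda\in(0,1)$ there is $\delta>0$ such that, uniformly over $N\le\delta n$ and $\lambda_1,\dots,\lambda_N\in(0,\lambda]$,*
$$d_{\rm TV}\big(\mathrm{Law}(R+B),\gamma_n\big)\to0 .$$

### 3.3 Proposed reduction

Let $E$ be the matrix with rows $e_a^T$. Then $E^TE=kI$, and the columns of $E$ span the vectors with zero sum. For regular $M$, the skew-symmetric matrix $S=E^TME/k^2$ therefore satisfies
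$$M_{ab}=e_a^TSe_b,\qquad \|S\|=\lambda .$$

> **Algorithm 2: From a mixture to a directed graph**
>
> **Input:** samples $Z_1,\dots,Z_n$ and a regular meta-graph $M$.
>
> 1. List the positive eigenvalues of $iS$, with multiplicity, and repeat the list $D-1$ times.
> 2. Sample $R$ by Algorithm 1 with these strengths.
> 3. Return $Y_{uv}=R_{uv}+\mathrm{Tr}(Z_u^TSZ_v)/\sqrt n$.

**Theorem 3 (Reduction)** *Let $M$ be regular with $\lambda<1$. There is $C=C(k,\lambda)$ with the following property. If the input is the aligned mixture with $1\le D\le n/C$, then the joint law of $(\sigma,Y)$ produced by Algorithm 2 is within $o(1)$ in total variation of the weighted model.*

### 3.4 Error bound of the MLE and the hard phase

Put $\Delta_{ab}=\frac1k\sum_c(M_{ac}-M_{bc})^2$ and $\Psi=\max_a\log\sum_be^{-\Delta_{ab}/64}$.

**Proposition 4** *In both models, the MLE has agreement at least $1-4\Psi-o(1)$ w.h.p.*

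**Corollary 5 (Cyclic model)** *Let $M_{a,a+1}=-M_{a+1,a}=\mu>0$ for $a\in\mathbb Z_k$, with all other entries zero. If $\lambda^2\ge128\log(4k/\epsilon)/k$, the MLE has agreement at least $1-\epsilon-o(1)$ w.h.p. Under (A-1), polynomial-time weak recovery is impossible for $\lambda^2<1$ in the weighted model, and for $\lambda^2<\rho(p)$ in the unweighted model.*

**Proof** The matrix $M$ is regular, and $\lambda\le2\mu/k$. Distinct rows differ by at least $\mu$ in two positions, so $\Delta_{ab}\ge2\mu^2/k\ge\lambda^2k/2$ for $a\neq b$. Hence $\Psi\le ke^{-\lambda^2k/128}\le\epsilon/4$. Apply Proposition 4 and Theorem 1. ∎

For one natural family, the plain mixture is enough. In the spirit of the co-blockmodel of Rohe et al. (2016), give each vertex independent uniform sending and receiving labels $(a,b)\in[k]^2$, and let
$$M_{(a,b),(a',b')}=\lambda k\big(\mathbb 1(a=b')-\mathbb 1(b=a')\big).\tag{3}$$
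This is a regular meta-graph on $k^2$ clusters with signal-to-noise ratio $\lambda$. Distinct rows have $\Delta\ge2\lambda^2k$, so the MLE again succeeds when $\lambda^2$ is of order $(\log k)/k$.

**Corollary 6** *Under (A-2), for every $\lambda<1$, no polynomial-time algorithm weakly recovers the sending labels, or the receiving labels, in the weighted model (3).*

## 4. Analysis of Algorithm 1

In this section $n=2\ell+1$ and $t_1>\dots>t_N\ge\sqrt n/\lambda$. Let $W$ be the bottom-right $n\times n$ block of $\Gamma$. Its law is exactly $\gamma_n$. We compare $W$ with $R+B$ conditionally on the spectrum $x=(m,w)$, which lies in $\mathcal W_{N+\ell}$ almost surely. There are three steps.

(i) Both conditional laws have determinantal densities (Section 4.1).

(ii) Total positivity bounds the ratio of these densities by a number $1/\kappa(x)$ (Section 4.2).

(iii) The number $\kappa(x)$ is the probability that two families of Brownian bridges avoid each other, and it is close to one (Sections 4.3 and 4.4).

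The classical facts (F1)–(F5) are stated in Appendix A. For related uses of (F1) on sums of random matrices, see Kuijlaars and Román (2019). The picture of outliers as non-colliding paths appears in Adler et al. (2009).

### 4.1 The two conditional laws

For $t,\alpha,\beta>0$, define the kernel
$$G_t(\alpha,\beta)=\tfrac t2\big(e^{-t|\alpha-\beta|}-e^{-t(\alpha+\beta)}\big)=t\,e^{-t\max(\alpha,\beta)}\sinh\big(t\min(\alpha,\beta)\big).$$
On odd functions, it acts as convolution with the Laplace density $\frac t2e^{-t|\cdot|}$. Let $G$ be the composition of $G_{t_1},\dots,G_{t_N}$ on $(0,\infty)$, and let $q(\theta)=\prod_j(1+\theta^2/t_j^2)$. Then
$$\int_0^\infty G(\alpha,\beta)\sin(\theta\beta)\,d\beta=\frac{\sin(\theta\alpha)}{q(\theta)}.\tag{4}$$
Moreover, $G$ maps each odd monomial to itself plus odd monomials of lower degree.

For $y\in\mathcal W_\ell$, define
$$\mathcal D(x,y)=\det\begin{bmatrix}\sinh(t_jx_l)\\ G(x_l,y_j)\end{bmatrix},\qquad 
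\mathcal Z(x)=\det\begin{bmatrix}\sinh(t_jx_l)\\ x_l^{2(\ell-j)+1}\end{bmatrix}.$$
Columns are indexed by $l\le N+\ell$. The upper blocks have rows $j\le N$, and the lower blocks have rows $j\le\ell$.

**Lemma 7** *Given $x$, both $W$ and $R+B$ are invariant in law under orthogonal conjugation. Their spectra have the respective densities*
$$f_x(y)=\frac{V(y)\,\mathcal D(x,y)}{\mathcal Z(x)},\qquad \tilde f_x(y)=\frac{V(y)\det[G(w_l,y_j)]}{V(w)}.$$

**Proof** We compare characteristic functions at $\Theta\in\mathfrak{so}(n)$ with spectrum $\theta\in\mathcal W_\ell$. Such $\Theta$ are dense. In the notation of (F1), a Haar conjugate of $J(y)$ has characteristic function $I(y,i\theta)$.

We have $\langle\Theta,ab^T-ba^T\rangle=a^T\Theta b$. For independent standard Gaussian $a,b$,
$$\mathbb E\,e^{ia^T\Theta b/t}=\mathbb E\,e^{-|\Theta b|^2/(2t^2)}=\prod_l(1+\theta_l^2/t^2)^{-1}.$$
So $R+B$ has conditional characteristic function $I(w,i\theta)/\prod_lq(\theta_l)$. By (F1), (4) and the continuous Cauchy–Binet formula, this equals
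$$\int_{\mathcal W_\ell}\tilde f_x(y)\,I(y,i\theta)\,dy .$$
Uniqueness of Fourier transforms of finite signed measures gives the claim for $R+B$.

The density of $\Gamma$ is proportional to $\exp(-\frac12\langle\Gamma,\Gamma\rangle+\langle T,\Gamma\rangle)$. Given $x$, its law is therefore that of a Haar conjugate of $J(x)$, tilted by $e^{\langle T,\Gamma\rangle}$. Thus
$$\mathbb E\big[e^{i\langle\Theta,W\rangle}\mid x\big]=\frac{I(x,(t,i\theta))}{I(x,(t,0))}.$$
Note that $V(t,i\theta)=V(t)V(i\theta)\prod_jt_j^{2\ell}\prod_lq(\theta_l)$. Up to factors that do not depend on $\theta$, the last ratio equals
$$\frac1{V(i\theta)}\det\begin{bmatrix}\sinh(t_jx_l)\\ \sinh(i\theta_jx_l)/q(\theta_j)\end{bmatrix}
\ \propto\ \int_{\mathcal W_\ell}V(y)\,\mathcal D(x,y)\,I(y,i\theta)\,dy .$$
Here we applied (4) to each lower row, used the antisymmetry of $\mathcal D$ in $y$, and then used (F1). So the spectrum of $W$ has density proportional to $V(y)\mathcal D(x,y)$.

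The same expansion with odd monomials in place of sines, followed by row operations, gives $\int V(y)\mathcal D(x,y)\,dy=\mathcal Z(x)$. ∎

### 4.2 Bounding the density ratio

Let $\mathcal A(m)=\det[\sinh(t_jm_l)]_{j,l\le N}$, which is positive by (F1). Define
$$\kappa(x)=\frac{\mathcal Z(x)}{\mathcal A(m)V(w)}.$$

**Lemma 8** *We have $\kappa(x)f_x\le\tilde f_x$. Consequently,*
$$d_{\rm TV}\big(\mathrm{Law}(R+B),\gamma_n\big)\le\mathbb E[1-\kappa(x)].$$

**Proof** Call a kernel totally nonnegative if all its minors, taken on decreasing sequences, are nonnegative. The kernel $\mathbb 1(\zeta<\alpha)$ has this property, and
$$G_t(\alpha,\beta)=t^2e^{-t(\alpha+\beta)}\int_0^\infty e^{2t\zeta}\,\mathbb 1(\zeta<\alpha)\mathbb 1(\zeta<\beta)\,d\zeta .$$
By Cauchy–Binet, each $G_t$, and hence $G$, is totally nonnegative.

The $t_j$ are distinct, so the partial fraction expansion of $1/q$ gives $G=\sum_jc_jG_{t_j}$ with every $c_j\ne0$. In particular,
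$$G(\alpha,\beta)=\sum_jc_jt_je^{-t_j\beta}\sinh(t_j\alpha)\qquad\text{for }\alpha\le\beta.\tag{5}$$

Choose $y'_1>\dots>y'_N>\max(x_1,y_1)$, and set $\hat y=(y',y)$. The matrix $\hat G=[G(x_l,\hat y_j)]$ is totally nonnegative. By (5), its first $N$ rows are obtained from $[\sinh(t_jx_l)]$ by multiplying on the left by $L=[c_ht_he^{-t_hy'_j}]_{j,h\le N}$. This is a generalized Vandermonde matrix with rescaled columns, so it is invertible.

It follows that $\det\hat G=\det L\cdot\mathcal D(x,y)$. The leading $N\times N$ minor of $\hat G$ is $\det L\cdot\mathcal A(m)$. That minor is nonnegative, so $\det L>0$. Fact (F2) now gives
$$0\le\mathcal D(x,y)\le\mathcal A(m)\det[G(w_l,y_j)].$$
This is the first claim. It implies that the two conditional laws are at distance at most $1-\kappa(x)$. Averaging over $x$ gives the second claim. ∎

### 4.3 A collision probability

Let $\mathcal B_r$, $r\in[0,1]$, be a standard Brownian bridge in $\mathfrak{so}(n)$. Let $\mathcal B'_r$ be a standard $N\times N$ Hermitian Brownian bridge. Both are independent of $\Gamma$.

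**Lemma 9** *Fix $x$ and $0<h<\min(t_N,m_N)$. Put $b(r)=(1-r)t_N+rm_N-h$. Then*
$$1-\kappa(x)\le\mathbb P\Big(\sup_r\|\mathcal B'_r\|>h\Big)+\mathbb P\big(\|rJ(w)+\mathcal B_r\|\ge b(r)\text{ for some }r\big).$$

**Proof** Take $\beta\in\mathcal W_\ell$ with $\beta_1<t_N$. Consider two independent families of scalar Brownian bridges on $[0,1]$. The upper family runs from $t$ to $m$, and the lower family runs from $\beta$ to $w$. Condition each family to stay positive and have no internal collisions. By (F3), the probability that the families never meet is
$$\kappa_\beta(x)=\frac{\det[\sinh((t,\beta)_j\,x_l)]}{\mathcal A(m)\det[\sinh(\beta_jw_l)]}.$$
Let $\beta\to0$ along a ray, and expand the rows containing $\beta$ in odd powers. The two determinants that contain $\beta$ have leading terms $\mathcal Z(x)$ and $V(w)$, multiplied by the same factor. Hence $\kappa_\beta(x)\to\kappa(x)$.

First condition the upper family only on having no collisions. By (F4), it then consists of the eigenvalues of $(1-r)\,\mathrm{diag}(t)+rP+\mathcal B'_r$, where $P$ is Hermitian with eigenvalues $m$. It stays at or above $b(r)$ whenever $\sup_r\|\mathcal B'_r\|\le h$. Since $b(r)>0$, conditioning further on positivity can only increase the probability of staying there.

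Also by (F4), the lower family is the spectrum of $(1-r)J(\beta)+rOJ(w)O^T+\mathcal B_r$, with $O$ orthogonal and independent of $\mathcal B$. The law of $\mathcal B$ is invariant under conjugation. So the top path of this family is bounded by a process distributed as $\beta_1+\|rJ(w)+\mathcal B_r\|$.

Take a union bound and let $\beta\to0$. ∎

It remains to locate $m$ and $w$. The next lemma is proved in Appendix B.

**Lemma 10** *Let $\epsilon=(1-\lambda)^2/5$, and let $y$ be the spectrum of $W$. If $\delta$ is small enough in terms of $\lambda$, then w.h.p., uniformly over $N\le\delta n$ and $t$,*
$$m_N\ge(\lambda+\lambda^{-1}-\epsilon)\sqrt n,\qquad \max_j|w_j-y_j|\le\epsilon\sqrt n .$$

### 4.4 Proof of Theorem 2

Apply Lemma 9 with $h=\epsilon\sqrt n$, on the event of Lemma 10. Off that event, use $1-\kappa\le1$. For small $\delta$, (F5) gives $\sup_r\|\mathcal B'_r\|\le h$ w.h.p. The barrier satisfies
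$$b(r)\ge(\lambda^{-1}+r\lambda-2\epsilon)\sqrt n.\tag{6}$$

Write $W=O'J(y)O'^T$, and put $\widetilde W=O'J(w)O'^T$. Then $\|\widetilde W-W\|\le\epsilon\sqrt n$. Given $\Gamma$, the processes $\|rJ(w)+\mathcal B_r\|$ and $\|r\widetilde W+\mathcal B_r\|$ have the same law. Unconditionally, $rW+\mathcal B_r$ is a standard Brownian motion in $\mathfrak{so}(n)$. By (F5), w.h.p.,
$$\|r\widetilde W+\mathcal B_r\|\le(2\sqrt r+2\epsilon)\sqrt n\qquad\text{for all }r\in[0,1].\tag{7}$$

Because $\lambda<1$, every $r\in[0,1]$ satisfies
$$\lambda^{-1}+r\lambda-2\sqrt r=\frac{(1-\lambda\sqrt r)^2}{\lambda}\ge(1-\lambda)^2>4\epsilon .$$
So the bound (7) lies strictly below the barrier (6). Thus $\mathbb E[1-\kappa(x)]\to0$, and Lemma 8 proves the theorem for odd $n$ and distinct strengths.

The bound is uniform in $t$. The law of $R+B$ is weakly continuous in $t$, and total variation is lower semicontinuous. The same bound therefore holds for repeated strengths.

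For even $n$, apply the odd case in dimension $n+1$, with $(1+\lambda)/2$ in place of $\lambda$, and delete a row and column. ∎

The last display explains the threshold. The outlier paths stay above the line $\lambda^{-1}+r\lambda$, and the edge of the bulk follows $2\sqrt r$. These two curves meet at time $r=1/\lambda^2$.

## 5. Analysis of the reduction

### 5.1 Proof of Theorem 3

Condition on $s$, and extend it to an orthonormal basis $s,s_2,\dots,s_D$. Then
$$\mathrm{Tr}(Z_u^TSZ_v)=\tilde x_u^TS\tilde x_v+\sum_{j=2}^D(Z_us_j)^TS(Z_vs_j).$$
The vectors $Z_us_j$ with $j\ge2$ are independent standard Gaussians, and they are independent of $(\sigma,\tilde x)$. Bring $S$ to block-diagonal form by an orthogonal change of basis. After division by $\sqrt n$, the sum is then a matrix $B$ of the form (2). Its strengths are those listed in Algorithm 2, and $N\le kD/2$.

Take $C=k/\delta$, with $\delta$ from Theorem 2. The matrix $R+B$ is independent of $(\sigma,\tilde x)$. We may replace it by an independent $W\sim\gamma_n$ at a cost of $o(1)$ in total variation.

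Finally, $\mathbb E(\tilde x_u^TS\tilde x_v-M_{\sigma_u\sigma_v})^2=O(n^{-2})$. Replacing each $\tilde x_u$ by $e_{\sigma_u}$ therefore shifts the Gaussian vector $(Y_{uv})_{u<v}$ by a vector of expected Euclidean length $O(n^{-1/2})$. The total variation cost is at most that length. ∎

### 5.2 Proof of Theorem 1

Part (a) is proved in Appendix C. For (b), run Algorithm 2 and then the supposed clustering algorithm. By Theorem 3, this achieves weak recovery in the aligned mixture, contradicting (A-1).

For (c), consider the weighted model with meta-graph $M'=M/\sqrt{\rho(p)}$. Its signal-to-noise ratio is below one. Draw the edge $u\to v$ whenever $Y_{uv}>z_p$. Given labels $a,b$, this has probability
$$\Phi\Big(\frac{M'_{ab}}{\sqrt n}-z_p\Big)=\frac p2+\frac{\sqrt p\,M_{ab}}{2\sqrt n}+O(n^{-1})=pF_{ab}+O(n^{-1}).$$

Let $\mathbb Q$ be the resulting joint law of labels and graph, and let $\mathbb P$ be the unweighted model. For each pair, every possible outcome has probability bounded away from zero. So the $\chi^2$-divergence per pair is $O(n^{-2})$. Pairs are independent given the labels, and hence $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le K$ for a constant $K$.

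By Cauchy–Schwarz, an event of $\mathbb P$-probability at least $c$ has $\mathbb Q$-probability at least $c^2/K$. Efficient weak recovery under $\mathbb P$ would therefore contradict (b) for $M'$. ∎

### 5.3 Proof of Corollary 6

Take $2n$ samples from the plain mixture with $D\le\delta n$. Sample $R$ with $D-k+1$ strengths equal to $\lambda$, and output
$$Y_{uv}=R_{uv}+\frac\lambda{\sqrt n}\big(\langle z_u,z_{n+v}\rangle-\langle z_{n+u},z_v\rangle\big).$$
Expand the inner products in an orthonormal basis adapted to the range of $U$. The directions orthogonal to that range give a matrix of the form (2). The remaining directions give (3), with labels $(\sigma_u,\sigma_{n+u})$, up to the perturbation removed in Section 5.1.

Weak recovery of either coordinate thus gives weak recovery on half of the samples. Labelling the other half at random contradicts (A-2). ∎

## 6. Concluding remarks and discussions

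Under one assumption for each $k$, we have located the computational threshold of every regular meta-graph with Gaussian weights. The plain Hermitian matrix already attains it. An efficient method that succeeded at any fixed $\lambda<1$, for even one such meta-graph, would cluster the aligned mixture from linearly many samples.

The result has three limitations. First, the lower bounds are conditional, and we do not derive (A-1) from the more familiar (A-2) or from a cryptographic assumption. Second, for unweighted graphs we leave the interval $\rho(p)\le\lambda^2\le1$ open. The loss comes from rounding Gaussian weights to edges. Since $\rho(p)\to0$ as $p\to0$, the argument gives nothing for bounded degrees. Third, we treat signal carried by direction alone. Covering unequal edge densities would require a joint version of Theorem 2 for a symmetric and a skew-symmetric matrix.

## Appendix A. Useful classical theorems

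**(F1)** (Harish-Chandra, 1957.) Let $O$ be Haar orthogonal of size $2\ell+1$. There is $c_\ell>0$ such that, for $a\in\mathcal W_\ell$ and $b\in\mathbb C^\ell$,
$$I(a,b):=\mathbb E\exp\langle J(b),OJ(a)O^T\rangle=c_\ell\,\frac{\det[\sinh(b_ja_l)]}{V(a)V(b)}.$$
The right side is extended by continuity where $V(b)=0$.

**(F2)** (Gantmacher and Krein, 2002.) Suppose all minors of a square matrix are nonnegative. Then its determinant is at most the product of any leading principal minor and the complementary principal minor.

**(F3)** (Karlin and McGregor, 1959, for Brownian motion killed at zero.) Let $a,b\in\mathcal W_L$. Independent Brownian bridges from $a_j$ to $b_j$ on $[0,1]$ remain positive and distinct with probability $e^{-\sum_ja_jb_j}\det[2\sinh(a_jb_l)]$.

**(F4)** (Dyson's theorem and its analogue for $\mathfrak{so}(2\ell+1)$; see Grabiner, 1999, and Katori and Tanemura, 2004.) The eigenvalues of standard Hermitian Brownian motion form a Doob transform of independent Brownian motions killed on collision. The spectrum of standard Brownian motion in $\mathfrak{so}(2\ell+1)$ forms a Doob transform of such motions killed on collision or at zero.

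Doob transforms preserve bridges. The conditioned scalar bridges are therefore obtained by conditioning the matrix motion on its final spectrum. Given its final value, the matrix motion is the linear interpolation plus an independent matrix bridge.

**(F5)** (Isotropic semicircle law; see Ajanki et al., 2017.) Let $H$ be an $n\times n$ Hermitian matrix with independent centred entries on and above the diagonal. Suppose that the off-diagonal variances are $(1+o(1))/n$, uniformly, and that each moment of $\sqrt nH_{uv}$ is uniformly bounded. Then, in probability:

- $\|H\|\to2$, and the eigenvalue distribution tends to the semicircle law $\mu_{\rm sc}$;
- $v^*f(H)v'-v^*v'\int f\,d\mu_{\rm sc}\to0$ for every polynomial $f$ and all deterministic unit vectors $v,v'$.

Apply the norm bound on a finite grid of times, and use Lévy's maximal inequality between grid points. This shows that a standard Hermitian or skew-symmetric Brownian motion $P_r$ satisfies $\sup_{r\le1}(\|P_r\|-2\sqrt{rn})\le\epsilon\sqrt n$ w.h.p., for each fixed $\epsilon>0$. A bridge of size at most $\delta n$ is a submatrix of one of size $\lceil\delta n\rceil$. Hence its norm is at most $5\sqrt{\delta n}$ at all times, w.h.p.

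## Appendix B. Proof of Lemma 10

Constants $K$ depend only on $\lambda$.

**The outliers.** Put $\zeta=\lambda+\lambda^{-1}-\epsilon$, so that $\zeta>2$. Compress $i\Gamma$ to the sum of the positive eigenspace of $iT$ and the last $n$ coordinates. The compression is
$$\begin{pmatrix}\mathrm{diag}(t)+Q&\Xi^*\\ \Xi&iW\end{pmatrix}.$$
Here $\|Q\|\le K\sqrt{\delta n}$ w.h.p. The $n\times N$ matrix $\Xi$ has independent standard complex Gaussian entries and is independent of $W$.

By (F5), w.h.p. the matrix $P=(\zeta\sqrt n-iW)^{-1}$ is positive definite, has norm at most $K/\sqrt n$, and satisfies
$$\frac{\mathrm{Tr}P}{\sqrt n}=\frac{\zeta-\sqrt{\zeta^2-4}}2+o(1)\ge\lambda .$$
The last inequality holds because this function of $\zeta$ is strictly decreasing and equals $\lambda$ at $\lambda+\lambda^{-1}$.

For a unit vector $v\in\mathbb C^N$, the vector $\Xi v$ is standard Gaussian. Apply Bernstein's inequality to $v^*\Xi^*P\Xi v$, and take a union bound over a $\frac14$-net of size $9^{2N}$. This gives, w.h.p.,
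$$\|\Xi^*P\Xi-(\mathrm{Tr}P)I\|\le K\big(\|P\|_F\sqrt{\delta n}+\|P\|\delta n\big)\le K'\sqrt{\delta n}.$$
For small $\delta$, the Schur complement therefore satisfies
$$\mathrm{diag}(t)+Q-\zeta\sqrt n\,I+\Xi^*P\Xi\succeq(\epsilon-K''\sqrt\delta)\sqrt n\,I\succ0 .$$
So the compression has $N$ eigenvalues above $\zeta\sqrt n$. By interlacing, $i\Gamma$ has at least as many.

**The bulk.** Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $iW$, so $y_j=\mu_j$ for $j\le\ell$. The number $w_j$ is the $(N+j)$-th largest eigenvalue of $i\Gamma$. Cauchy interlacing gives $w_j\ge\mu_{j+N}$, and also $w_j\le\mu_{j-N}$ when $j>N$.

The matrix $iT$ has only $N$ positive eigenvalues. Weyl's inequality therefore gives, w.h.p.,
$$w_1\le\|\Gamma-T\|\le\big(2\sqrt{1+2\delta}+o(1)\big)\sqrt n .$$
By (F5), the numbers $\mu_j/\sqrt n$ approach the semicircle quantiles uniformly in $j$. The quantile function is uniformly continuous and has maximum $2$. Hence $\max_j|w_j-y_j|\le\epsilon\sqrt n$ w.h.p. when $\delta$ is small. ∎

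## Appendix C. Proof of Theorem 1(a)

Condition on labels whose class sizes are $(1+o(1))n/k$. Let $X$ have rows $e_{\sigma_u}^T$. The matrix $iY/\sqrt n$, or $i(A-A^T)/\sqrt{pn}$, equals $H+P$. Here $H$ satisfies (F5), and $P=iXSX^T/n$ has bounded rank and top eigenvalue $\lambda+o(1)$. Let $\psi$ be a top unit eigenvector of $P$.

Let $U_j$ be the orthonormal polynomials of $\mu_{\rm sc}$, which satisfy $\alpha U_j(\alpha)=U_{j+1}(\alpha)+U_{j-1}(\alpha)$. Put $\phi=\sum_{j=0}^L\lambda^{-j}U_j(H)\psi$. By (F5),
$$|\phi|^2\to\sum_{j=0}^{L}\lambda^{-2j},\qquad \phi^*H\phi\to2\sum_{j=0}^{L-1}\lambda^{-2j-1},\qquad \phi^*P\phi\to\lambda .$$
As $L\to\infty$, the limiting Rayleigh quotient tends to $\lambda+\lambda^{-1}>2$. Since $\|H\|\to2$, the top unit eigenvector $v$ of $H+P$ satisfies $v^*Pv\ge c$ w.h.p., for some $c>0$.

Choose $f$ at random from $\sqrt n\,\Re v$ and $\sqrt n\,\Im v$. With probability at least $1/2-o(1)$, we have $|X^Tf|\ge c'n$. Clip the entries of $f$ to $[-K,K]$, obtaining $\bar f$. Since $\|f-\bar f\|_1\le n/K$, a large constant $K$ gives $|X^T\bar f|\ge c'n/2$.

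Independently assign vertex $u$ the label $1$ with probability $(1+\bar f_u/K)/2$, and the label $2$ otherwise. Let $q_a$ be the fraction of cluster $a$ that receives label $1$. By concentration, $|\sum_aq_ae_a|$ is bounded away from zero. Since $\sum_ae_a=0$, some pair of clusters has $q_a-q_b\ge c''$. Matching $1$ to $a$ and $2$ to $b$ gives agreement at least $(1+c'')/k-o(1)$. ∎

## Appendix D. Proof of Proposition 4

Condition on labels $\sigma$ whose class sizes are $(1+o(1))n/k$. For another labelling $\sigma'$, let $(a,a')$ and $(b,b')$ be independent draws from the empirical law $\nu$ of $(\sigma_u,\sigma'_u)$.

In both models, the Bhattacharyya coefficient between the two laws of the pair $u,v$ is
$$\exp\Big(-(1+o(1))\frac{(M_{\sigma_u\sigma_v}-M_{\sigma'_u\sigma'_v})^2}{8n}\Big).$$
So the likelihood of $\sigma'$ is at least that of $\sigma$ with probability at most
$$\exp\Big(-\frac n{16}\,\mathbb E(M_{ab}-M_{a'b'})^2+o(n)\Big).$$

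Let $a_1,a_2$ be conditionally independent copies of $a$ given $a'$. Bounding a mean square below by a conditional variance gives
$$\mathbb E(M_{ab}-M_{a'b'})^2\ge\tfrac12\mathbb E\Delta_{a_1a_2}-o(1).$$
Write $\mathsf H$ for entropy, and set $h=\mathsf H(a\mid a')$. Gibbs' inequality yields
$$h=\mathsf H(a_1\mid a',a_2)\le\mathsf H(a_1\mid a_2)\le\tfrac1{64}\mathbb E\Delta_{a_1a_2}+\Psi .$$
The probability above is thus at most $\exp(-2n(h-\Psi)+o(n))$.

Since $a$ is asymptotically uniform, $\mathsf H(a'\mid a)\le h+o(1)$. Hence at most $e^{nh+o(n)}$ labellings have empirical law $\nu$. There are polynomially many such laws. A union bound shows that the MLE has $h\le2\Psi+o(1)$ w.h.p.

Guessing the most likely value of a variable fails with probability at most its entropy. So, outside a set of $\nu$-mass $2h+o(1)$, each of $a$ and $a'$ is the best guess given the other. These pairs form a partial matching, which extends to a permutation of $[k]$. ∎

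## Appendix E. Low-degree evidence for (A-1)

This calculation follows the usual method (compare Mao and Wein, 2021). It is not used in the other proofs.

**Proposition 11** *Let $L^{\le g}$ be the projection onto polynomials of degree at most $g$ of the likelihood ratio of the aligned mixture against standard Gaussian samples. There is $c=c(k)>0$ such that, if $D\le n=o(D^{3/2})$ and $g\le cD^3/n^2$, then $\|L^{\le g}\|^2=1+o(1)$.*

**Proof** Let $\alpha_j$ be the sum of $(\mathbb E\,h(\tilde x_1))^2$ over the orthonormal Hermite polynomials $h$ of degree $j$ on $\mathbb R^{k-1}$. Then $\alpha_0=1$ and $\alpha_1=\alpha_2=0$. Gaussian smoothing only shrinks these coefficients, and normalized Hermite polynomials are uniformly bounded on the simplex. So $\alpha_j\le K^j$ for some $K=K(k)$.

For independent hidden directions $s,s'$, Hermite orthogonality gives
$$\|L^{\le g}\|^2=\sum_{j\le g}\mathbb E\langle s,s'\rangle^j\cdot[\zeta^j]\Big(\sum_l\alpha_l\zeta^l\Big)^n,$$
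where $[\zeta^j]$ extracts a coefficient. At most $j/3$ of the $n$ factors contribute a positive degree. The coefficient is therefore at most $(2K)^j(3en/j)^{j/3}$. Also $0\le\mathbb E\langle s,s'\rangle^j\le(j/D)^{j/2}$.

For $j\ge3$, the $j$-th term is thus at most $(K'jn^2/D^3)^{j/6}$. Choose $c\le\min(1,1/(2K'))$ and apply dominated convergence. ∎
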